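\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bt}{\bar\tau}
\newcommand{\bY}{\bar Y}

\title{Portfolio delegation with random default:\\
a short proof of a corrected verification theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gennaro and Mastrolia study an investor who delegates a portfolio to a manager
with exponential utility, in a market that closes at a random time. Their main
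result gives the manager's response to each contract in a parametrized class,
and identifies the investor's best contract through a Hamilton--Jacobi--Bellman
(HJB) equation. We derive both parts from one elementary identity. The proof
uses It\^o's formula for continuous processes only, and is the same for bounded
and unbounded default times. The original statements need correction: the
formula for the response contains misprints, and we show by example that the
printed HJB equations can give the wrong value to a risk-averse investor. The
corrected equation has no integral term. Our verification theorem assumes
Markovian coefficients, a classical solution of polynomial growth and an
admissible maximizer of the Hamiltonian.
\end{abstract}
\textbf{Keywords:} Principal--Agent problem, random horizon, default intensity,
HJB equation, verification theorem.

\section{Introduction}

An investor who hires a fund manager has to decide how gains and risks will be
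shared, often without knowing how long the arrangement will last. The market
may be closed, or the client may die. The contract should therefore reward
performance and also specify what is paid if the investment ends early.

In continuous time, such questions go back to Holmstr\"om and Milgrom
\cite{HM} and Sannikov \cite{San}. Cvitani\'c, Possama\"i and Touzi
\cite{CPT17,CPT18} dealt with an agent who controls volatility by indexing
contracts on quadratic variations. Whether these contracts are fully general is
examined in \cite{CH,CHPT}. Investment up to a random time is treated by dynamic
programming in \cite{BEJM}, and by backward equations with a jump in
\cite{KLN,JMPR}. Gennaro and Mastrolia \cite{GM} bring the two subjects
together. For a maturity $T$ and a default time $\tau$ with intensity $\lambda$,
they distinguish two situations.
\begin{itemize}
\item \textbf{Unbounded case:} the market survives until $T$ with positive
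probability.
\item \textbf{Bounded case:} default before $T$ is certain, and $\lambda$ is not
integrable on $[0,T]$.
\end{itemize}
Their solution consists of the manager's optimal strategy
\cite[Theorem 1]{GM} and a verification theorem for each case
\cite[Theorems 2 and 4]{GM}. For the manager, they invoke the martingale
optimality principle, It\^o's formula with jumps and stochastic exponentials.
For the investor, they pass to a fixed horizon by means of \cite{BEJM}, write an
integro-differential equation for each case, and localize the state and, in the
bounded case, the intensity.

We replace all of these steps by Lemma~\ref{lem}. Nothing jumps before default,
and the only thing that happens at default is a payment, whose expectation is
given by the definition of the intensity. The lemma combines these two facts.
Applied to the manager it gives Theorem~\ref{thm:agent}, and applied to the
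investor it gives Theorem~\ref{thm:verif}, in both cases at once. The explosion
of $\lambda$ plays no role, because $\E\int_0^{T\wedge\tau}\lambda_t\,dt\le1$
always.

The statements of \cite{GM} cannot be proved exactly as printed. We correct the
coefficients of the optimal strategy and the default term of the HJB equation,
and we show that both changes are necessary. As in \cite{GM}, the verification
theorem assumes Markovian coefficients and a classical solution of polynomial
growth. We also state the hypothesis, tacit there, that the maximizing control
is admissible. We do not discuss the existence of classical solutions, the
viscosity property \cite[Theorem 3]{GM}, or contracts outside the parametrized
class.

The ingredients are classical. Lemma~\ref{lem} is a version for controlled
processes of the valuation of a defaultable claim through its pre-default value,
as in Duffie, Schroder and Skiadas \cite{DSS}. Splitting a control problem at
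default is developed by Pham \cite{Pham}, and the description of a constrained
strategy as a projection comes from \cite{HIM}. Apart from \cite{GM}, the
closest work is that of Martin and Villeneuve \cite{MV}. The default term that
we use already appears in their equation (3.9), for drift control, exponential
utilities and a bounded deterministic intensity.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:main} contains
the whole proof. Section~\ref{sec:compare} justifies the corrections. The
appendix, which the proof does not use, relates our integrability and growth
conditions to those of \cite{GM}.

\section{The model and the two optimization problems}\label{sec:model}

\subsection{Assets and portfolio}

Let $W$ be a $d$-dimensional Brownian motion with filtration $\F$. Vectors are
columns. The prices of $m$ assets and the value of the portfolio satisfy
\[
dS_t=\operatorname{diag}(S_t)(b_t\,dt+\sigma_t\,dW_t),\qquad
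dX_t=\pi_t\cdot(b_t\,dt+\sigma_t\,dW_t),
\]
where $b$ and $\sigma$ are bounded and $\F$-predictable, and
$a:=\sigma\sigma^\top$ is invertible. The set $\mathcal A$ of strategies
consists of the $\F$-predictable processes $\pi$ with
$\E\int_0^T|\pi_t|^2dt<\infty$ and values in a given nonempty closed convex set
$C\subset\R^m$. Given $\varepsilon\ge0$ and a bounded deterministic benchmark
$\alpha$, the manager bears the cost
\[
K_t:=\int_0^t c_r(\pi_r)\,dr,\qquad c_t(\nu):=\frac\varepsilon2|\nu-\alpha_t|^2 .
\]

\subsection{Default time}

Let $\G$ be the progressive enlargement of $\F$ by $\tau>0$. Put
$H_t:=\ind_{\tau\le t}$ and $\bt:=T\wedge\tau$. We assume only the following two
properties, which follow from the density hypothesis of \cite{GM}. First, $W$ is
a $\G$-Brownian motion. Second, $\tau$ has an $\F$-predictable intensity
$\lambda\ge0$. This means that $H_t-\int_0^{t\wedge\tau}\lambda_r\,dr$ is a
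$\G$-martingale or, equivalently, that
\begin{equation}\label{eq:int}
\E[h_\tau\ind_{\tau\le T}]=\E\int_0^{\bt}\lambda_th_t\,dt
\qquad\text{for every $\G$-predictable }h\ge0 .
\end{equation}
In particular $\p(\tau=T)=0$. Hypotheses A and B of \cite{GM} are not needed.

\subsection{Admissible contracts}

The manager's utility is $U^A(w)=-e^{-\eta w}$, with $\eta>0$. For
$k=(z,z_x,g,g_x,u)\in\R^m\times\R\times\R^m\times\R\times\R$ and $\nu\in C$,
write $\zeta:=z+z_x\nu$ and
\begin{align*}
\ell_t(k,\nu)&:=c_t(\nu)+\frac\eta2\,\zeta\cdot a_t\zeta
   +\frac{\lambda_t}\eta\,(e^{-\eta u}-1),\\
f_t(k,\nu)&:=\zeta\cdot b_t+\frac12(g_x+\eta z_x^2)\,\nu\cdot a_t\nu
   +g\cdot a_t\nu-\ell_t(k,\nu),\qquad F_t(k):=\sup_{\nu\in C}f_t(k,\nu).
\end{align*}
Up to terms free of $\nu$, the function $f_t(k,\nu)$ equals
$q_t\cdot\nu-\nu\cdot Q_t\nu$, where
\begin{equation}\label{eq:Qq}
Q_t:=\frac12(\varepsilon I-g_xa_t),\qquad
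q_t:=z_xb_t+a_t(g-\eta z_xz)+\varepsilon\alpha_t .
\end{equation}
Throughout, $k$ ranges over the values for which $Q_t$ is positive definite.
Completing the square shows that $f_t(k,\cdot)$ has the unique maximizer
\[
\pi^*_t(k):=\operatorname{proj}_{Q_t}\Bigl(\tfrac12Q_t^{-1}q_t,\,C\Bigr),
\]
the projection onto $C$ for the norm $(\nu\cdot Q_t\nu)^{1/2}$.

A constant $Y_0$ and a $\G$-predictable control
$\kappa=(Z,Z^X,\Gamma,\Gamma^X,U)$ define the contract $\xi:=Y_{\bt}$. Here
$Y_t:=\bY_t+U_\tau H_t$, and $\bY$ is the continuous process given by
$\bY_0=Y_0$ and
\[
d\bY_t=\sum_{i=1}^m\frac{Z^i_t}{S^i_t}\,dS^i_t+Z^X_t\,dX_t
+\frac12\bigl(\Gamma^X_t+\eta(Z^X_t)^2\bigr)d\langle X\rangle_t
+\sum_{i=1}^m\frac{\Gamma^i_t}{S^i_t}\,d\langle S^i,X\rangle_t-F_t(\kappa_t)\,dt .
\]
When the manager uses $\pi$, this reads
\begin{equation}\label{eq:Y}
d\bY_t=\bigl(\ell_t(\kappa_t,\pi_t)+f_t(\kappa_t,\pi_t)-F_t(\kappa_t)\bigr)dt
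+\zeta_t\cdot\sigma_t\,dW_t,\qquad \zeta_t=Z_t+Z^X_t\pi_t .
\end{equation}

\begin{definition}[Admissibility]\label{def}
Let $\mathcal A(\kappa)$ be the set of $\pi\in\mathcal A$ for which the
integrals above exist on $[0,\bt]$ and
\[
\E\sup_{t\le\bt}\bigl(e^{\eta|Y_t|}+e^{\eta(K_t-Y_t)}\bigr)<\infty .
\]
We write $\kappa\in\mathcal U$ if $\hat\pi_t:=\pi_t^*(\kappa_t)$ agrees on
$[0,\bt]$ with an element of $\mathcal A(\kappa)$, and if under $\hat\pi$ the
variable $\sup_{t\le\bt}|X_t|$ has moments of all orders.
\end{definition}

\begin{remark}\label{rem:class}
In \cite{GM}, $\hat\pi$ has to be a strategy and $\E\sup_te^{\eta'|Y_t|}$ has to
be finite for some $\eta'>\eta$. Since the manager may choose any
$\pi\in\mathcal A$, we read this bound as holding for each such $\pi$. If $C$ is
bounded, then $K$ is bounded and $\sup_t|X_t|$ has all moments, so such a
control lies in $\mathcal U$ and has $\mathcal A(\kappa)=\mathcal A$.
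Appendix~\ref{app:C} shows that these controls are also covered when $C$ is
unbounded.
\end{remark}

\subsection{The bi-level problem}

The manager (the agent) solves
\begin{equation}\label{A}\tag{A}
V^A_0(\xi):=\sup_{\pi\in\mathcal A(\kappa)}J^A(\pi),\qquad
J^A(\pi):=\E\bigl[U^A(\xi-K_{\bt})\bigr].
\end{equation}
The investor (the principal) has a concave nondecreasing utility
$U^P:\R\to\R$ and solves
\begin{equation}\label{P}\tag{P}
V_0:=\sup_{Y_0\in\R,\ \kappa\in\mathcal U}\E\bigl[U^P(X_{\bt}-\xi)\bigr],
\end{equation}
where $X$ is driven by a solution of \eqref{A}, and $V^A_0(\xi)\ge R$ for a given
reservation utility $R<0$.

\section{Optimal strategy and optimal contract}\label{sec:main}

\subsection{Solving the agent's problem}

Each party receives one payoff if default occurs before $T$ and another one
otherwise. The following identity evaluates any such pair.

\begin{lemma}[Payoff identity]\label{lem}
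Let $A$ be a continuous $\G$-adapted process on $[0,\bt]$, with $A_0$ constant
and $\E\sup_{t\le\bt}|A_t|<\infty$, such that
$dA_t=\mu_t\,dt+\beta_t\cdot dW_t$ on $[0,\tau\wedge T']$ for each $T'<T$. Let
$P$ be $\G$-predictable with $\E[P_\tau^+\ind_{\tau\le T}]<\infty$. If
$\delta:=\lambda(A-P)-\mu\ge0$, then, in $[-\infty,\infty)$,
\[
\E\bigl[A_T\ind_{\tau>T}+P_\tau\ind_{\tau\le T}\bigr]
=A_0-\E\int_0^{\bt}\delta_t\,dt .
\]
\end{lemma}

\begin{proof}
Let
$\rho_n:=\tau\wedge(T-\frac Tn)\wedge
\inf\{t:\int_0^{t\wedge\tau}(|\mu_r|+|\beta_r|^2)\,dr\ge n\}$.
Then $\rho_n\uparrow\bt$, and the events $\{\tau\le\rho_n\}$ increase to
$\{\tau<T\}$, which is $\{\tau\le T\}$ almost surely. Since
$(A-P)^-\le|A|+P^+$, we may use \eqref{eq:int} with
$h=(A-P)\ind_{[0,\rho_n]}$, and we get
\[
\E[A_{\rho_n}]-A_0+\E\int_0^{\rho_n}\delta_t\,dt
=\E\int_0^{\rho_n}\lambda_t(A_t-P_t)\,dt
=\E\bigl[(A_\tau-P_\tau)\ind_{\tau\le\rho_n}\bigr].
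\]
Let $n\to\infty$, by dominated convergence for $A$ and monotone convergence for
$\delta$ and $P^\pm$. The result follows because
$A_{\bt}-A_\tau\ind_{\tau\le T}=A_T\ind_{\tau>T}$.
\end{proof}

\begin{theorem}[Optimal strategy]\label{thm:agent}
Let $Y_0\in\R$ and $\kappa\in\mathcal U$. Then $V_0^A(\xi)=-e^{-\eta Y_0}$, and
$\hat\pi_t=\pi^*_t(\kappa_t)$ is the solution of \eqref{A}, unique
$dt\otimes\p$-a.e.\ on $[0,\bt]$.
\end{theorem}

\begin{proof}
Fix $\pi\in\mathcal A(\kappa)$, and take $A:=U^A(\bY-K)$ and
$P:=Ae^{-\eta U}\le0$. As $\bY=Y$ before $\tau$, Definition~\ref{def} makes
$\sup_{t\le\bt}|A_t|$ integrable. By \eqref{eq:Y} and It\^o's formula, the drift
of $A$ is
\[
\mu=-\eta A\Bigl(\ell+f-F-c-\frac\eta2\,\zeta\cdot a\zeta\Bigr)
=\lambda(A-P)-\eta|A|(F-f).
\]
Hence Lemma~\ref{lem} gives
\begin{equation}\label{eq:gap}
J^A(\pi)=-e^{-\eta Y_0}
-\eta\,\E\int_0^{\bt}|A_t|\bigl(F_t(\kappa_t)-f_t(\kappa_t,\pi_t)\bigr)dt .
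\end{equation}
The integrand is nonnegative, and it vanishes exactly when
$\pi_t=\pi^*_t(\kappa_t)$.
\end{proof}

\begin{remark}
The computation involves one strategy at a time. So \eqref{eq:gap} also holds in
a weak formulation, where $\p$, $W$, $\lambda$ and the realized control $\kappa$
may depend on $\pi$.
\end{remark}

\subsection{Verification of the optimal contract}

By Theorem~\ref{thm:agent}, the manager uses $\hat\pi$, and accepts the contract
if and only if $Y_0\ge y_0:=-\eta^{-1}\log(-R)$. As $U^P$ is nondecreasing, the
investor may take $Y_0=y_0$. Write $J^P(\kappa)$ for the resulting expected
utility, so that $V_0=\sup_{\kappa\in\mathcal U}J^P(\kappa)$.

\medskip
\noindent\textbf{Assumption (M).} The coefficients $b_t$ and $\sigma_t$ are
measurable functions of $(t,S_t)$, and $\lambda_t$ is a measurable function of
$(t,S_t,X_t)$.

\medskip
Under $\hat\pi$ we have $f=F$ in \eqref{eq:Y}. The continuous process
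$(S,X,\bY)$, which lives in $\mathcal O:=(0,\infty)^m\times\R^2$, therefore has
the generator
\[
\mathcal L^kv:=B\cdot\nabla v+\frac12\operatorname{Tr}(\Sigma\Sigma^\top D^2v),
\qquad
B:=\begin{pmatrix}\operatorname{diag}(s)b\\ \nu\cdot b\\ \ell_t(k,\nu)\end{pmatrix},
\quad
\Sigma:=\begin{pmatrix}\operatorname{diag}(s)\sigma\\ \nu^\top\sigma\\
\zeta^\top\sigma\end{pmatrix},
\]
with $\nu=\pi_t^*(k)$ and $\zeta=z+z_x\nu$. For a function $v(t,s,x,y)$ on
$[0,T)\times\mathcal O$, consider the equation
\begin{equation}\label{HJB}\tag{HJB}
\partial_tv+\sup_k\mathcal H^kv=0,\qquad
\mathcal H^kv:=\mathcal L^kv+\lambda\bigl(U^P(x-y-u)-v\bigr).
\end{equation}

\begin{theorem}[Verification, bounded and unbounded cases]\label{thm:verif}
Assume \textup{(M)}. Let $v\in C^{1,2}([0,T)\times\mathcal O)$ solve \eqref{HJB}
and have polynomial growth in $(s,x,y)$, uniformly in $t$. If $\p(\tau>T)>0$,
assume also that $v$ extends continuously to $t=T$ with
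$v(T,s,x,y)=U^P(x-y)$. Then $V_0\le v(0,S_0,X_0,y_0)$.

Suppose further that $\hat\kappa\in\mathcal U$ attains the supremum in
\eqref{HJB} along its own state $(t,S_t,X_t,\bY_t)$, $dt\otimes\p$-a.e.\ on
$[0,\bt]$. Then
\[
V_0=J^P(\hat\kappa)=v(0,S_0,X_0,y_0),
\]
and the contract $\xi^\star=Y_{\bt}$ defined by $(y_0,\hat\kappa)$ solves
\eqref{P}.
\end{theorem}

\begin{proof}
Fix $\kappa\in\mathcal U$, and take $A_t:=v(t,S_t,X_t,\bY_t)$ and
$P_t:=U^P(X_t-\bY_t-U_t)$. If $\p(\tau>T)=0$, then $\bt<T$ almost surely and no
value of $v$ at $T$ is involved. In either case $A$ is continuous on $[0,\bt]$
and
\[
A_T\ind_{\tau>T}+P_\tau\ind_{\tau\le T}=U^P(X_{\bt}-\xi).
\]
The suprema of $|S|$, $|X|$ and $|Y|$ over $[0,\bt]$ have all moments. Since $v$
grows polynomially and $U^P$ lies below an affine function, the integrability
conditions of Lemma~\ref{lem} hold. By It\^o's formula
$\mu=\partial_tv+\mathcal L^{\kappa_t}v$, so \eqref{HJB} gives
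$\delta=\sup_k\mathcal H^kv-\mathcal H^{\kappa_t}v\ge0$. Therefore
\[
J^P(\kappa)=v(0,S_0,X_0,y_0)
-\E\int_0^{\bt}\Bigl(\sup_k\mathcal H^kv-\mathcal H^{\kappa_t}v\Bigr)
(t,S_t,X_t,\bY_t)\,dt,
\]
which proves both claims.
\end{proof}

The control $\hat\kappa$ is then optimal in every subclass of $\mathcal U$ that
contains it. This applies in particular to the class of Remark~\ref{rem:class}.

\section{Comparison with the original statements}\label{sec:compare}

\paragraph{The strategy.}
In place of \eqref{eq:Qq}, \cite[Theorem 1]{GM} has $I$ for $\varepsilon I$ in
$Q_t$, and $b_t$ for $z_xb_t$ in $q_t$. These are misprints. For instance, take
$m=1$, $C=[-1,1]$, $\varepsilon=1$, $\alpha=0$ and $\kappa=0$. The payment does
not depend on $\pi$, so the manager chooses $\pi=0$, whereas the printed formula
gives the projection of $b_t$. We have likewise restored the cross terms in $f$,
and read the generator off the dynamics.

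\paragraph{The default term.}
Let $\tau$ be independent of $W$, with survival function $G(t):=\p(\tau>t)$
positive for $t<T$, and density $f_\tau=\lambda G$. The substitution $\phi=Gv$
puts \eqref{HJB} in the normalization of \cite{GM}:
\begin{equation}\label{eq:phi}
\partial_t\phi+\sup_k\bigl\{\mathcal L^k\phi+f_\tau(t)\,U^P(x-y-u)\bigr\}=0,
\qquad \phi(T,s,x,y)=G(T)\,U^P(x-y).
\end{equation}
Equations (bHJB) and (uHJB) of \cite{GM} have this terminal condition, but in
place of $f_\tau U^P(x-y-u)$ they contain
\[
f_\tau(t)\,U^P(x-y)+\lambda_t\bigl(\phi(t,s,x,y+u)-\phi(t,s,x,y)\bigr).
\]
The two expressions agree when $\phi-G\,U^P(x-y)$ does not depend on $y$. This is
so for a risk-neutral investor and $\phi=G(t)(x-y)+w(t,s)$. In general they
differ, because the printed one values the payment $u$ as though the contract
continued after default.

\begin{proposition}\label{prop:false}
With the printed default term, the verification theorem fails in both the
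bounded and the unbounded case, even for a smooth solution of linear growth with
a constant maximizer.
\end{proposition}

\begin{proof}
Take $m=d=1$, $T=\sigma=\eta=\varepsilon=1$, $b=X_0=y_0=0$, $\alpha=\sqrt2$ and
$C=\{0\}$. Then $\pi^*=0$ and $K_t=t$, and the supremum defining $F$ is the same
here as in \cite{GM}. Let $U^P(w)=2w-\sqrt{1+w^2}$, which is increasing and
strictly concave. Let $\tau$ be independent of $W$ and uniform on $[0,L]$, so
that $\lambda_t=1/(L-t)$. The choice $L=1$ is a bounded case, and $L=2$ is an
unbounded one. For $\phi$ independent of $s$, the printed equation is
\[
\partial_t\phi+\frac{U^P(x-y)}L+\sup_{z,u}\Bigl\{
\phi_y\Bigl(1+\frac{z^2}2+\lambda_t(e^{-u}-1)\Bigr)+\frac{z^2}2\phi_{yy}
+\lambda_t\bigl(\phi(t,x,y+u)-\phi\bigr)\Bigr\}=0 .
\]
Consider
\[
\phi(t,x,y):=\frac1L\int_t^1U^P(x-y-r+t)\,dr+\Bigl(1-\frac1L\Bigr)U^P(x-y-1+t).
\]
This function is smooth, has linear growth and meets the terminal condition. It
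is concave and nonincreasing in $y$, so the expression in braces is at most
$\phi_y\,(1+\frac{z^2}2+\lambda_t(e^{-u}-1+u))\le\phi_y$, with equality at
$z=u=0$. Since $\partial_t\phi+\phi_y+U^P(x-y)/L=0$, it solves the printed
equation. The printed theorems would give $V_0=\phi(0,0,0)=\E[U^P(-\bt)]$.

Now let $U_t=h(L-t)$ for a small $h>0$, and set the other controls to zero. Both
$Y$ and $\lambda U^2$ are bounded, so this contract is admissible here and in
\cite{GM}. It pays
\[
\xi_h=\bt+h(L-\tau)\ind_{\tau\le1}+\int_0^{\bt}\frac{e^{-h(L-t)}-1}{L-t}\,dt
=\bt+hN+O(h^2),
\]
with a uniform remainder, where $N=L-2\tau$ on $\{\tau\le1\}$ and $N=-1$
otherwise. The variable $N$ is centered and nonincreasing in $\tau$, while
$(U^P)'(-\bt)$ is nondecreasing in $\tau$. Both are strictly monotone on
$(0,1)$. Hence
\[
\frac d{dh}\Big|_{h=0}\E[U^P(-\xi_h)]
=-\operatorname{Cov}\bigl((U^P)'(-\bt),N\bigr)>0,
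\]
and so $V_0>\phi(0,0,0)$.
\end{proof}

\appendix
\section{The original integrability and growth conditions}

\subsection{Unbounded constraint sets}\label{app:C}

Let $C$ be unbounded, and let the process $\kappa$ be as in
Remark~\ref{rem:class}. We check that $\kappa\in\mathcal U$, and that $\hat\pi$
is the unique optimizer in the whole of $\mathcal A$.

Choose $\nu_0\in C$ and $e\ne0$ with $\nu_0+\R_+e\subset C$. For $0<t_0<T$ and
$0\le\vartheta\in L^2(\mathcal F_{t_0})$, the strategy
$\pi=\nu_0+\vartheta e\ind_{(t_0,T]}$ lies in $\mathcal A$. On $[0,\bt]$ we have
$Y^\pi-Y^{\nu_0}=\vartheta N^{(1)}+\vartheta^2N^{(2)}$, where the processes
$N^{(j)}$ do not depend on $\vartheta$. The moment bound for $\vartheta$ and
$2\vartheta$ shows that, for $j=1,2$ and every such $\vartheta$,
\[
\E\Bigl[\vartheta^{3j}\,
\E\bigl[\sup\nolimits_{t\le\bt}|N_t^{(j)}|^3\bigm|\mathcal F_{t_0}\bigr]\Bigr]
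<\infty .
\]
Every non-null set of the atomless $\sigma$-field $\mathcal F_{t_0}$ supports
some $\vartheta\in L^2\setminus L^3$. Hence $N^{(1)}=N^{(2)}=0$. After $t_0$, the
martingale part of $N^{(1)}$ is $\int Z^Xe\cdot\sigma\,dW$, and
$N^{(2)}=\frac12\int(\Gamma^X+\eta(Z^X)^2)\,e\cdot ae\,dt$. As $t_0$ is
arbitrary, $Z^X=\Gamma^X=0$ a.e.\ on $[0,\bt]$. Positivity of $Q$ then forces
$\varepsilon>0$, and \eqref{eq:Y} gives, for every $\pi\in\mathcal A$,
\[
Y^\pi_t-K^\pi_t=Y^{\hat\pi}_t-K^{\hat\pi}_t
-\int_0^t\bigl(F_r(\kappa_r)-f_r(\kappa_r,\pi_r)\bigr)dr,\qquad t\le\bt .
\]
So $\hat\pi$ is the unique optimizer, path by path. Taking $\pi=\nu_0$ gives
$K^{\hat\pi}-Y^{\hat\pi}\le K^{\nu_0}-Y^{\nu_0}$ with $K^{\nu_0}$ bounded.
Consequently $\hat\pi\in\mathcal A(\kappa)$, and $K^{\hat\pi}_{\bt}$ has all
moments. Since $\varepsilon>0$, the same is true of
$\int_0^{\bt}|\hat\pi_t|^2dt$, and hence of $\sup_{t\le\bt}|X_t|$ by the
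Burkholder--Davis--Gundy inequality.

\subsection{Growth in the original normalization}

In \cite{GM} the growth condition is placed on $\phi$ rather than on $v$. Assume
(M), let $\tau$ be independent of $W$ as in Section~\ref{sec:compare}, and let
$\phi$ be a classical solution of \eqref{eq:phi}, continuous up to $T$ and of
polynomial growth. If $G(T)>0$, the proof of Theorem~\ref{thm:verif} applies
unchanged to $A_t:=\phi(t,S_t,X_t,\bY_t)/G(t)$.

If $G(T)=0$, the condition on $\phi$ is weaker than the one on $v$, and the next
proposition covers it. Its hypothesis on $C$ and $\varepsilon$ holds whenever
the class of Remark~\ref{rem:class} is nonempty, by Appendix~\ref{app:C}.

\begin{proposition}
In this setting, let $G(T)=0$, and let $C$ be bounded or $\varepsilon>0$. Then
$J^P(\kappa)\le\phi(0,S_0,X_0,y_0)$ for all $\kappa\in\mathcal U$. Equality holds
for any $\F$-predictable $\hat\kappa\in\mathcal U$ which attains the supremum in
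\eqref{eq:phi} along its state, and for which
$\sup_{t\le T}(|X_t|+|\bY_t|)$ has all moments.
\end{proposition}

\begin{proof}
Put $D:=X-Y$. For any initial value $Y_0$, Lemma~\ref{lem} with the horizon
$t<T$ gives
\begin{equation}\label{eq:t}
\phi(0,S_0,X_0,Y_0)\ge\E\bigl[A_t\ind_{\tau>t}+U^P(D_\tau)\ind_{\tau\le t}\bigr],
\end{equation}
with equality for $(y_0,\hat\kappa)$. In that case, independence and dominated
convergence give $\E[A_t\ind_{\tau>t}]=\E[\phi(t,S_t,X_t,\bY_t)]\to0$ as
$t\uparrow T$. This proves the claim of equality.

For the inequality we need two bounds, in which $c_0$ is a large constant. First,
fix $\nu_0\in C$ and take $z=\nu_0$, $z_x=u=0$, $g_x=-1$, with $g$ chosen so that
$q_t=2Q_t\nu_0$. Under this control $\pi^*=\zeta=\nu_0$, so $D$ has a bounded
drift and no martingale part. It\^o's formula for $\phi$ on $[t,T)$,
equation \eqref{eq:phi} and dominated convergence yield
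\[
\phi(t,S_t,x,y)\ge G(t)\,U^P\bigl(x-y-c_0(T-t)\bigr)
\]
almost surely, and for all $(x,y)$ at once by continuity.

Second, under any $\kappa\in\mathcal U$, the drift of $D$ after compensating its
jump is
\[
\hat\pi\cdot b-\ell-\lambda U\le\hat\pi\cdot b-c(\hat\pi)\le c_0 .
\]
As $\sup_{t\le\tau}|D_t|$ is integrable, $D_{t\wedge\tau}-c_0t$ is a
supermartingale. Jensen's inequality then gives
\[
\E[U^P(D_\tau)\mid\mathcal G_t]\le U^P\bigl(D_t+c_0(T-t)\bigr)
\qquad\text{on }\{\tau>t\}.
\]

Now apply \eqref{eq:t} with $Y_0=y_0-2c_0(T-t)$, which raises $D$ by
$2c_0(T-t)$. The two bounds and the monotonicity of $U^P$ give
$\phi(0,S_0,X_0,y_0-2c_0(T-t))\ge J^P(\kappa)$. It remains to let $t\uparrow T$.
\end{proof}

\end{document}
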